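# WHAT DOES A CURVED SYMMETRY COST IN ZEROTH-ORDER OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) methods can avoid a factor of the ambient dimension when the Hessian has low effective rank. Recent work bounds this rank by the codimension of a symmetry orbit plus a nonstationarity correction. The correction grows with the orbit dimension and multiplies the entire query bound. We show that the query complexity depends on the shape of the orbits only through their mean curvature, and that this dependence is additive. Consider a Polyak–Łojasiewicz objective with constant $\nu$, bounded condition number, initial gap $\Delta$, and gradient variance $\sigma^2$. If its orbits have codimension at most $K$ and mean curvature at most $h$, then in high dimension the minimax number of queries for accuracy $\epsilon$ is

$$\Theta\left(K\log\frac{\Delta}{\epsilon}+h\sqrt{\frac{\Delta}{\nu}}+\frac{\sigma^2}{\nu\epsilon}\Big(K+h\sqrt{\frac{\epsilon}{\nu}}\Big)\right).$$

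The two curvature terms remain optimal at arbitrarily large condition numbers. A clipped ZO-SGD method attains this rate without knowing the group. Its guarantee needs geometric hypotheses only on a sublevel set, which may be nonconvex, and does not assume that the iterates remain there. We also determine the effective rank up to an additive error equal to the orbit codimension.

## 1 INTRODUCTION

Zeroth-order methods fine-tune large models from loss values alone (Malladi et al., 2023). Their classical query bounds are proportional to the number of parameters $d$ (Nesterov & Spokoiny, 2017; Duchi et al., 2015). Newer bounds replace $d$ by a trace of the Hessian, so it matters which objectives have a small trace.

Anonymous (2026) proposes continuous symmetry as an explanation. If the orbit through a point has dimension $m$ and codimension $k$, that paper proves

$$\operatorname{tr}(\nabla^2f)_+\le k\ell+m\kappa_\theta\|\nabla f\|.\tag{1}$$

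Here $\ell$ is the largest positive Hessian eigenvalue, and $\kappa_\theta$ measures the conditioning of the group generators. When $k\le K$, $\ell\le L$, and the correction is at most $\tau L$, it obtains the query bound

$$O\left(\frac{(K+\tau)L}{\nu}\Big(1+\frac{\sigma^2}{\nu\epsilon}\Big)\log\frac{\Delta}{\epsilon}\right)\tag{2}$$

under the Polyak–Łojasiewicz (PL) condition. The hypotheses must hold on a convex set that is assumed to contain every iterate almost surely.

Curved orbits strain both requirements. For a sphere, $\tau$ is of order $d$ at a fixed distance from the minimizers, and the convex hull of an orbit contains a point of codimension $d$. This raises the question we study:

> *How many function values does the curvature of a symmetry orbit cost?*

Our contributions are as follows.

1. **A two-sided description of effective rank.** The second fundamental form of the orbit determines the effective rank up to an additive $k$. The signed Hessian trace is controlled by the mean curvature (Theorem 1). For an attention head of width $n$, the mean curvature is smaller than the coefficient $m\kappa_\theta$ by a factor of at least $n^{3/2}$ (Proposition 1).

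2. **An additive query bound without containment.** We prove a descent inequality for clipped ZO-SGD (Theorem 2) and derive query bounds with and without the PL condition (Corollaries 1 and 2). The curvature does not multiply $\log(1/\epsilon)$, the condition number, or the leading $1/\epsilon$ noise term.

3. **A matching lower bound.** Every randomized two-point algorithm must pay both curvature terms, even for convex objectives that are invariant under rigid motions with orbits of codimension one (Theorem 3).

## 2 Related Work

**ZO complexity under trace conditions.** Malladi et al. (2023) assume that a matrix of low effective rank dominates the Hessian near each iterate. Akiyama (2026) needs only a pointwise bound on the Hessian trace norm. Peng et al. (2026) assume $\operatorname{tr}(\nabla^2f)_+\le EL$ on the initial sublevel set and find a $\gamma$-stationary point with $O(EL\Delta/\gamma^2)$ exact values, which they show is optimal in high dimension. Like (2), these guarantees pay for the worst trace in a region at every step. Ye & Luo (2026) obtain trace-dependent bounds under a matrix version of $(L_0,L_1)$-smoothness. Our trace condition is pointwise, grows with the gradient, and permits curvatures of opposite sign to cancel.

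**Clipping and random steps.** Zhang et al. (2020) connect clipping to curvature that grows with the gradient. Clipping of scalar finite differences is studied by El Bakkali et al. (2026), among others. Zhang & Cutkosky (2024) randomize the step length so that the change in a function is expressed through its gradient at the endpoint. We use a second-order analogue of their idea. We also use a cap on the objective, as in Peng et al. (2026), and an orthogonal splitting of the Gaussian direction, as in Akiyama (2026). The use of the Laplacian to control a ZO step appears in Lemma 2 of Anonymous (2026).

**Symmetry and mean curvature.** Hessian identities that follow from invariance are well known (Kunin et al., 2021). Orbit mean curvature arises as a drift in Langevin dynamics (Menon et al., 2026), and level-set curvature enters asymptotic progress calculations for evolution strategies (Beyer, 2001). We know of no earlier minimax query bound in terms of orbit curvature.

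**Lower bounds.** Hiding the center of a radial function is a standard device, used for example by Peng et al. (2026). The term $K\log(\Delta/\epsilon)$ in Theorem 3 is essentially Theorem 2.5 of Dorn et al. (2026). We include a short nested construction of the same kind to verify our hypotheses. The noise argument follows the information-theoretic approach of Duchi et al. (2015). The new parts of Theorem 3 are the two curvature terms.

## 3 Motivating Examples and Preliminaries

We minimize $f(\theta)=\mathbb E_\xi\mathcal L(\theta;\xi)$ over $\mathbb R^d$. An oracle call draws a fresh $\xi$ and evaluates $\mathcal L(\cdot;\xi)$ at two chosen points. It counts as two queries.

### 3.1 Motivating Examples

The first example separates an additive curvature cost from a multiplicative one.

**Example 1 (Round orbits).** *The quartic $f(\theta)=(\|\theta\|^2-1)^2/4$ is the test problem of Anonymous (2026). Start outside the unit sphere with a small gap $\Delta$. Then $\tau$ is at least of order $d\sqrt\Delta$. Even if containment is granted, (2) gives at best*
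$$O\big((1+d\sqrt\Delta)(1+\sigma^2/\epsilon)\log(\Delta/\epsilon)\big).$$
*On $\{f<1/16\}$, our hypotheses hold with $K=\nu=1$, $L=7/2$, $\tau=0$, and $h=\sqrt2\,d$. At fixed confidence, Corollary 1 gives*
$$O\big(\log(\Delta/\epsilon)+d\sqrt\Delta+\sigma^2/\epsilon+d\sigma^2/\sqrt\epsilon\big).$$
*With or without noise, the leading term as $\epsilon\to0$ no longer contains $d$.*

In the second example the effective rank is large, but the orbit curvatures cancel.

**Example 2 (Saddle-shaped orbits).** *For $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$ and $y\in\mathbb R$, let*
$$q(x)=\frac{\langle x_1,x_2\rangle}{\sqrt{n+\|x\|^2}},\qquad f(x,y)=\tfrac12\big(y-\arctan q(x)\big)^2.$$
*At $(0,1)$ the effective rank is $1+\sqrt n$, so bounds based on the positive trace or the trace norm are at least of order $\sqrt d$. Nevertheless, $O(\log(1/\epsilon))$ exact values suffice from this point, uniformly in $d$ (Proposition 2).*

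### 3.2 Curvature of Symmetry Orbits

**Assumption 1 (Invariance).** *On an open set $U\subseteq\mathbb R^d$, the function $f$ is $C^2$ and invariant under a smooth action of a Lie group $G$.*

Fix $\theta\in U$ and write $g=\nabla f(\theta)$ and $M=\nabla^2f(\theta)$. Let $T$ be the tangent space of the orbit, with projector $P_T$, dimension $m$, and codimension $k=d-m$. For $X$ in the Lie algebra, $\xi_X(\theta)$ is the velocity of $\exp(tX)\cdot\theta$ at $t=0$. The constant in (1) is
$$\kappa_\theta=\sup_{v\in T,\ \|v\|=1}\ \inf_{\xi_X(\theta)=v}\|D\xi_X(\theta)\|_{\rm op}.$$
Eigenvalues are listed in decreasing order. We write $M_+$ for the positive part of $M$, $\ell=\|M_+\|_{\rm op}$, and $r_{\rm eff}(M)=\operatorname{tr}(M_+)/\ell$ when $\ell>0$.

**Definition 1 (Mean curvature).** *For $v\in T$, let $II(v,v)$ be the normal part of the acceleration of an orbit curve with velocity $v$. The mean curvature vector $H_\theta$ and the symmetric operator $S$ on $T$ are*
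$$H_\theta=\sum_{i=1}^mII(v_i,v_i),\qquad \langle Sv,v\rangle=-\langle g,II(v,v)\rangle,$$
*where $(v_i)$ is any orthonormal basis of $T$. Thus $\operatorname{tr}S=-\langle g,H_\theta\rangle$.*

The vector $H_\theta$ depends only on the action. It vanishes for translations and has norm $(d-1)/R$ on a sphere of radius $R$ in $\mathbb R^d$.

## 4 Main Theoretical Results

We first sharpen (1), then prove the query bounds, and finally show that they are optimal. The symbols $C$ and $c_0$ denote positive universal constants.

### 4.1 Two-Sided Bounds on Effective Rank from Symmetry

**Theorem 1.** *Under Assumption 1, $\lambda_{i+k}(M)\le\lambda_i(S)\le\lambda_i(M)$ for $1\le i\le m$. Moreover,*
$$\operatorname{tr}S_+\le\operatorname{tr}M_+\le k\ell+\operatorname{tr}S_+,\tag{3}$$
$$\operatorname{tr}M\le k\ell-\langle g,H_\theta\rangle.\tag{4}$$

*Proof.* The operator $S$ is the compression of $M$ to $T$, so the eigenvalues interlace. See Appendix A.2. □

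**Remark 1.** The correction of Anonymous (2026) satisfies $\operatorname{tr}S_+\le m\|MP_T\|_{\rm op}\le m\kappa_\theta\|g\|$, so (3) implies (1). It also supplies a converse, since $r_{\rm eff}(M)-\operatorname{tr}(S_+)/\ell\in[0,k]$. Our query bounds use only (4), whose correction can be far smaller.

**Proposition 1 (Attention gauge symmetry).** *Let $A\in\mathrm{GL}(n)$ act by $(W_V,W_O)\mapsto(W_VA^{-1},AW_O)$. Suppose that $\varsigma^2=\lambda_{\min}(W_V^\top W_V)+\lambda_{\min}(W_OW_O^\top)>0$. Then*
$$\|H_\theta\|\le\sqrt n/\varsigma,\qquad m\kappa_\theta\ge n^2/\varsigma.$$

The proof is in Appendix A.3.

### 4.2 Finite-Sample Convergence of Clipped ZO-SGD

The next assumptions refer to a level $\Lambda>0$.

**Assumption 2 (Geometry on a sublevel set).** *The function $f$ is $C^1$ on $\mathbb R^d$, and $f^\star=\inf f$ is finite. Assumption 1 holds on $U=\{f^\star<f<f^\star+2\Lambda\}$. There are $L>0$, $K\ge1$, and $\tau,h\ge0$ such that, at every $\theta\in U$,*
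$$\|M\|_{\rm op}\le L,\qquad k\le K,\qquad-\langle g,H_\theta\rangle\le\tau L+h\|g\|.$$

If $\|H_\theta\|\le h$, one may take $\tau=0$. Under the condition $m\|MP_T\|_{\rm op}\le\tau L$ of Anonymous (2026), one may take $h=0$. With $r=K+\tau$, Theorem 1 gives
$$\operatorname{tr}\nabla^2f\le rL+h\|\nabla f\|\quad\text{on }U.\tag{5}$$
Symmetry enters the convergence proofs only through (5).

**Assumption 3 (Oracle).** *Whenever $f(\theta)\le f^\star+\Lambda$, the sample gradient $Z=\nabla\mathcal L(\theta;\xi)$ satisfies $\mathbb EZ=g$ and $\mathbb E\|Z-g\|^2\le\sigma^2$. Almost surely, for all unit vectors $v$,*
$$\left|\frac{\mathcal L(\theta+\mu v;\xi)-\mathcal L(\theta-\mu v;\xi)}{2\mu}-\langle Z,v\rangle\right|\le\omega(\mu),$$
*where $\omega(\mu)\to0$ as $\mu\to0$.*

A $\rho_s$-Lipschitz sample Hessian gives $\omega(\mu)=\rho_s\mu^2/6$. An $L_s$-Lipschitz sample gradient gives $\omega(\mu)=L_s\mu/2$.

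**The method.** Let $[x]_s$ denote the projection of $x$ onto $[-s,s]$, and set
$$\eta=\frac1{24(r+11)L},\qquad s=\frac1{24h},$$
with $s=\infty$ if $h=0$. A step with batch size $B$ draws independent $u\sim N(0,I_d)$, $\zeta\sim\mathrm{Unif}[0,1]$, and $\xi_1,\dots,\xi_B$. With $v=u/\|u\|$, it computes
$$a=\frac{\|u\|}{B}\sum_{i=1}^B\frac{\mathcal L(\theta+\mu v;\xi_i)-\mathcal L(\theta-\mu v;\xi_i)}{2\mu},\qquad\theta^+=\theta-\sqrt\zeta\,[\eta a]_s\,u.\tag{6}$$

For the analysis, define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(2-t/\Lambda)_+\}$. Put
$$F=\psi(f-f^\star),\qquad D(x)=x[\eta x]_s\quad(x\ge0),\qquad W=F-\tfrac1{48}D(\|\nabla F\|).$$

**Theorem 2.** *Under Assumptions 2 and 3, $F/2\le W\le F$ on $\mathbb R^d$. If $f(\theta)\le f^\star+\Lambda$, the update (6) satisfies*
$$\mathbb EW(\theta^+)\le W(\theta)-\tfrac1{10}D(\|\nabla f(\theta)\|)+10D(\sigma/\sqrt B)+e_\mu,\tag{7}$$
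*where $e_\mu=4\eta d\sqrt{L\Lambda}\,\omega(\mu)$.*

*Proof.* See Appendix A.4. □

**Remark 2 (The random step length).** The error of a step involves (5) along the whole step, where the gradient may be much larger than at $\theta$. Bounding it by $\sqrt{2L(f-f^\star)}$ would lose a factor $\sqrt{L/\nu}$ in the curvature terms below. Randomizing $\zeta$ instead bounds the average gradient along the step by the expected gradient at its endpoint. The second term of $W$ charges this amount to the descent of the next step.

**Assumption 4 (Polyak–Łojasiewicz).** *For some $0<\nu\le L$, $\|\nabla f\|^2\ge2\nu(f-f^\star)$ on $U$.*

**Corollary 1 (Additive query complexity).** *Let $f(\theta_0)-f^\star\le\Delta$, $0<\epsilon\le\Delta$, and $0<\delta<1$. Suppose Assumptions 2–4 hold with $\Lambda=4\Delta/\delta$. Run (6) with the deterministic schedule and radius given in Appendix A.5. With probability at least $1-\delta$, the last iterate satisfies $f(\theta_T)-f^\star\le\epsilon$. The number of queries is at most*
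$$C\left[\frac{rL}{\nu}\log\frac{8\Delta}{\delta\epsilon}+h\sqrt{\frac{\Delta}{\delta\nu}}+\frac{\sigma^2}{\delta^2\nu\epsilon}\left(\frac{rL}{\nu}+h\sqrt{\frac\epsilon\nu}\right)\right].\tag{8}$$

**Corollary 2 (Without the PL condition).** *Let $f(\theta_0)-f^\star\le\Delta$, $\gamma>0$, and $0<\delta<1$. Suppose Assumptions 2 and 3 hold with $\Lambda=4\Delta/\delta$. With the parameters in Appendix A.5, and with probability at least $1-\delta$, the method visits a point with $\|\nabla f\|\le\gamma$ within*
$$C\left(1+\frac\Delta\delta\Big(\frac{rL}{\gamma^2}+\frac h\gamma\Big)\right)\Big(1+\frac{\sigma^2}{\gamma^2}\Big)$$
*queries.*

**Remark 3 (Comparison with (2)).** Corollary 1 drops convexity of the region, containment of the iterates, and the Lipschitz sample Hessian. It allows singular orbits among the minimizers. At fixed confidence, it removes the logarithm from the noise term even when $h=0$. One hypothesis is stronger: we bound the Hessian on both sides, whereas (2) needs only an upper bound. Our guarantee is also in probability rather than in expectation, since the growth of $f$ above the sublevel set is unrestricted.

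**Proposition 2.** *Example 2 satisfies Assumptions 2 and 4 with $\Lambda=6$, $K=\nu=1$, $\tau=0$, and $L,h\le C$. Hence, for $\epsilon\le1/2$, it is solved from $(0,1)$ with probability $2/3$ using $O(\log(1/\epsilon))$ exact values. Its effective rank at $(0,1)$ is $1+\sqrt n$, and*
$$\operatorname{tr}M_+\ge\frac{n-1}{6\sqrt n}\sqrt{2f}\qquad\text{whenever }\|x\|^2\le n\text{ and }|q(x)|\le1.$$

The proof is in Appendix A.6.

### 4.3 A Matching Lower Bound

An algorithm may be adaptive and randomized and may query anywhere. It has a fixed query budget. It knows the constants of the problem but is not given the action.

**Theorem 3.** *Let $K\ge1$ be an integer, $h,\sigma\ge0$, $L\ge3\nu$, $0<\epsilon\le c_0\Delta$, and $d\ge\max\{K,h\sqrt{\Delta/\nu}\}$. Consider the problems with $f(0)-f^\star\le\Delta$ that satisfy Assumptions 2–4 for every $\Lambda$, with $\tau=0$, $\|H_\theta\|\le h$, $\omega(\mu)=L\mu/2$, and an action by rigid motions. Any algorithm that returns an $\epsilon$-minimizer with probability at least $2/3$ on each of them needs*
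$$Q\ge c_0\left[K\log\frac\Delta\epsilon+h\sqrt{\frac\Delta\nu}+\frac{\sigma^2}{\nu\epsilon}\Big(K+h\sqrt{\frac\epsilon\nu}\Big)\right]\tag{9}$$
*queries. The terms containing $h$ are forced by convex objectives with $k=1$.*

*Proof.* For the curvature terms, we hide the axis of a cylinder whose cross-section has the largest dimension that $h$ allows. See Appendix A.7. □

For $\tau=0$ and $\delta=1/3$, the bounds (8) and (9) have the same curvature terms for every $L\ge3\nu$. When $L/\nu$ is also bounded, all four terms agree up to constants.

## 5 Conclusion

The codimension of a symmetry orbit sets the asymptotic rate of ZO optimization, and its mean curvature adds a lower-order cost that no algorithm can avoid without knowing the action. For well-conditioned PL objectives in high dimension, these two quantities determine the minimax complexity, even when the effective rank is much larger.

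Some limitations remain. We do not determine the optimal dependence of the codimension terms on $L/\nu$, and the dependence on the failure probability is polynomial. The method needs the problem constants. Finally, the known symmetries of Transformers leave a large codimension, so Proposition 1 alone does not give a dimension-free guarantee for those models.

## A THEORETICAL RESULTS

Throughout the appendix we normalize $f^\star=0$.

### A.1 Supporting Lemmas

**Lemma 1.** *Under Assumption 2, $F=f$ and $\nabla F=\nabla f$ on $\{f\le\Lambda\}$, and $F\ge\Lambda$ elsewhere. On all of $\mathbb R^d$, the gradient $\nabla F$ is $5L$-Lipschitz, and*
$$\|\nabla F\|^2\le2LF\le4L\Lambda,\qquad\operatorname{tr}\nabla^2F\le rL+h\|\nabla F\|\quad\text{a.e.}$$

*Proof.* The first sentence follows from the definition of $\psi$.

Let $\theta\in U$ with $g\ne0$, and follow the ray $\theta-tg/\|g\|$ for $0\le t<\|g\|/L$. While the ray is in $U$, the derivative of $f$ along it is at most $-\|g\|+Lt<0$. The ray therefore cannot reach the level $2\Lambda$. It cannot reach the level $0$ either, because the continuous gradient vanishes there. Integrating gives $\|g\|^2\le2Lf(\theta)$. Since $\psi'(t)^2t\le\psi(t)\le2\Lambda$, the gradient bound follows on $U$.

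The field $\nabla F=\psi'(f)\nabla f$ is continuous and vanishes outside $U$. On $U$ it is locally Lipschitz, and almost everywhere
$$\nabla^2F=\psi'(f)M+\psi''(f)gg^\top,\qquad-1/\Lambda\le\psi''\le0.$$
This matrix has norm at most $L+4L$. By (5), its trace is at most $rL+h\|\nabla F\|$.

For a segment that is not contained in $U$, split it at its first and last points outside $U$, where $\nabla F=0$. This proves the global Lipschitz bound. Finally, the derivative of a Lipschitz map vanishes almost everywhere on its zero set, so $\nabla^2F=0$ almost everywhere outside $U$. □

**Lemma 2.** *Let $x,y\ge0$, $0\le\beta\le1$, and $0\le w\le s$. Then:*

- *(a) $D(x+y)\le2D(x)+2D(y)$ and $D(\beta x)\le\beta D(x)$.*
- *(b) $[\eta x]_s\,y\le D(x)/9+9D(y)$.*
- *(c) $wy\le w^2/\eta+D(y)$ and $[\eta x]_s^2\le\eta D(x)$.*
- *(d) $\mathbb ED(X)\le D(\sqrt{\mathbb EX^2})$ for every square-integrable $X\ge0$.*

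*Proof.* We have $D(x)=\min\{\eta x^2,sx\}$. Its square root is concave and vanishes at zero, so it is subadditive. This gives the first part of (a), and the second is immediate.

For (b), either $y\le x/9$, or else $[\eta x]_s\le9[\eta y]_s$. For (c), either $w\le[\eta y]_s$, or else $y<w/\eta$. The second part of (c) uses $[\eta x]_s\le\eta x$. For (d), use $\mathbb ED(X)\le\min\{\eta\mathbb EX^2,s\mathbb EX\}$. □

**Lemma 3.** *Suppose Assumption 2 holds. Fix $\theta,z\in\mathbb R^d$, put $g=\nabla F(\theta)$, and let $\theta'=\theta-\sqrt\zeta\,[\eta\langle z,u\rangle]_s\,u$, with $u,\zeta$ as in (6). Then*
$$\mathbb EW(\theta')\le W(\theta)-\tfrac1{10}D(\|g\|)+10D(\|z-g\|).$$

*Proof.* If $z=0$, then $\theta'=\theta$ and the claim is clear. Otherwise put $e=z/\|z\|$ and write $u=\alpha e+u_\perp$. The variable $\alpha\sim N(0,1)$ is independent of $u_\perp$. Set
$$w=[\eta\|z\|\alpha]_s,\qquad p=w\alpha\ge0,\qquad w_0=[\eta\|z\|]_s.$$
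Both $w$ and $p$ depend only on $\alpha$, and $h|w|\le1/24$.

**Averaging over the orthogonal directions.** By Lemma 1, the Laplacian of $F$ along $e^\perp$ is at most $(r+5)L+h\|\nabla F\|$ almost everywhere. For fixed $y,w,\zeta$, the heat equation therefore gives
$$\mathbb EF(y-\sqrt\zeta\,wu_\perp)\le F(y)+\frac{w^2}2\int_0^\zeta\Big((r+5)L+h\,\mathbb E\|\nabla F(y-\sqrt t\,wu_\perp)\|\Big)dt.\tag{10}$$
To justify (10), convolve $F$ with a mollifier of radius $1/j$. The result is smooth, and its Laplacian along $e^\perp$ is everywhere at most $(r+5)L+h\|\nabla F\|+5Lh/j$. Apply the heat equation to it and let $j\to\infty$. The convolutions converge uniformly because $F$ is Lipschitz.

**Passing to the endpoint.** Condition on $\alpha$ and $\zeta$, and take $y=\theta-\sqrt\zeta\,pe$. Then $y-\sqrt\zeta\,wu_\perp=\theta'$, and
$$F(y)\le F(\theta)-\sqrt\zeta\,p\langle g,e\rangle+\tfrac52L\zeta p^2.$$
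For $t\le\zeta$, the point $y-\sqrt t\,wu_\perp$ is within distance $p$ of $\theta-\sqrt t\,wu$. Hence
$$\int_0^\zeta\mathbb E\|\nabla F(y-\sqrt t\,wu_\perp)\|\,dt\le5Lp+\int_0^1\mathbb E\big[\|\nabla F(\theta-\sqrt t\,wu)\|\mid\alpha\big]dt.$$
Because $\zeta$ is uniform, the last integral equals $\mathbb E[\|\nabla F(\theta')\|\mid\alpha]$. Average over $\zeta$ and $\alpha$, and use $h|w|\le1/24$:
$$\begin{aligned}\mathbb EF(\theta')\le{}&F(\theta)-\tfrac23\langle g,e\rangle\,\mathbb Ep\\&+L\,\mathbb E\Big[\tfrac54p^2+\tfrac{r+5}2w^2+\tfrac5{48}|\alpha|w^2\Big]+\tfrac1{48}\mathbb E\big[|w|\,\|\nabla F(\theta')\|\big].\end{aligned}\tag{11}$$

**Scalar moments.** We have $w_0\min\{1,|\alpha|\}\le|w|\le w_0\max\{1,|\alpha|\}$. Gaussian integration by parts gives $\mathbb E\min\{|\alpha|,\alpha^2\}=\mathbb P(|\alpha|\le1)\ge2/3$. It follows that $\mathbb E\max\{|\alpha|,\alpha^2\}\le2-2/3$. Bounding the remaining maxima by sums, we obtain
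$$\tfrac23w_0\le\mathbb Ep\le\tfrac32w_0,\qquad\mathbb Ew^2\le2w_0^2,\qquad\mathbb E|\alpha|w^2\le3w_0^2,\qquad\mathbb Ep^2\le4w_0^2.$$

Write $D_z=D(\|z\|)=w_0\|z\|$. Since $\langle g,e\rangle\ge\|z\|-\|z-g\|$, Lemma 2(b) bounds the linear term of (11) by
$$-\tfrac49D_z+w_0\|z-g\|\le-\tfrac13D_z+9D(\|z-g\|).$$
By Lemma 2(c), the next term is at most $(r+11)Lw_0^2\le D_z/24$. The same lemma bounds the last term by $D_z/24+\frac1{48}\mathbb ED(\|\nabla F(\theta')\|)$. Moving this expectation to the left gives
$$\mathbb EW(\theta')\le F(\theta)-\tfrac14D_z+9D(\|z-g\|).$$
Finally, Lemma 2(a) gives $D_z\ge\frac12D(\|g\|)-D(\|z-g\|)$. Substitute $F(\theta)=W(\theta)+\frac1{48}D(\|g\|)$ and use $\frac18-\frac1{48}\ge\frac1{10}$. □

The last lemma is a standard fact about adaptive linear measurements.

**Lemma 4.** *Let $c$ be uniform on the sphere of radius $R$ about the origin in $\mathbb R^n$. Suppose each of $x_1,\dots,x_N$ is chosen from an independent seed and the earlier values $\langle x_i,c\rangle$. Then*
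$$\mathbb P\big(\min_i\|x_i-c\|\le R/2\big)\le\frac{4N}{3n}.$$
*For $N=1$, the probability is also at most $1/2$.*

*Proof.* Assume $N\le n$ and fix the seed. If a point lies in the span of the earlier measurements, reveal one additional orthogonal measurement. After $j$ steps the measured subspace then has dimension $j$. Let $P_j$ be its projector.

By induction and rotational invariance, given the answers so far, $c-P_jc$ is uniform on a sphere in $\ker P_j$. The next measurement removes an expected fraction $1/(n-j)$ of its squared norm. Thus $\mathbb E\|P_Nc\|^2=NR^2/n$. If $\|x_i-c\|\le R/2$, then $\|P_Nc\|^2\ge3R^2/4$, and Markov's inequality applies.

For $N=1$, note that a point cannot be within $R/2$ of both $c$ and $-c$. □

### A.2 Proof of Theorem 1

Let $\gamma$ be an orbit curve through $\theta$ with velocity $v$. Differentiating the constant function $f\circ\gamma$ once shows that $g\perp T$. Differentiating twice gives
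$$v^\top Mv=-\langle g,\gamma''(0)\rangle=\langle Sv,v\rangle.$$
This identity is also recorded in Equation (18) of Anonymous (2026). It says that $S$ is the compression of $M$ to a subspace of codimension $k$, so Cauchy interlacing gives the eigenvalue inequalities.

Take positive parts and sum over $i\le m$. The lower bound in (3) follows at once. For the upper bound, each of the first $k$ eigenvalues of $M_+$ is at most $\ell$. For (4), compute $\operatorname{tr}M$ in a basis adapted to $T\oplus T^\perp$. The tangent part is $\operatorname{tr}S=-\langle g,H_\theta\rangle$, and the normal part is at most $k\ell$. □

### A.3 Proof of Proposition 1

The orbit curve generated by $X$ has velocity $\xi_X=(-W_VX,XW_O)$ and acceleration $(W_VX^2,X^2W_O)$. Take spectral decompositions $W_V^\top W_V=\sum a_ip_ip_i^\top$ and $W_OW_O^\top=\sum b_jq_jq_j^\top$. Since
$$\langle\xi_X,\xi_Y\rangle=\langle X,\ W_V^\top W_VY+YW_OW_O^\top\rangle,$$
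the generators $X_{ij}=p_iq_j^\top/\sqrt{a_i+b_j}$ give an orthonormal basis of $T$. In particular, $m=n^2$ and $X\mapsto\xi_X$ is injective.

We have $X_{ij}^2=c_{ij}X_{ij}$, where $c_{ij}=\langle p_i,q_j\rangle/\sqrt{a_i+b_j}$. Put $Y=\sum c_{ij}X_{ij}$. Then $H_\theta$ is the normal part of $(W_VY,YW_O)$, and this vector has the same norm as $\xi_Y$. Therefore
$$\|H_\theta\|^2\le\sum_{i,j}c_{ij}^2\le\varsigma^{-2}\sum_{i,j}\langle p_i,q_j\rangle^2=n/\varsigma^2.$$
On the other hand, $\|D\xi_X\|_{\rm op}=\|X\|_{\rm op}$. The generator $X_{ij}$ with the smallest $a_i+b_j$ shows that $\kappa_\theta\ge1/\varsigma$. □

### A.4 Proof of Theorem 2

Lemma 1 gives $D(\|\nabla F\|)\le2\eta LF\le F$, so $F/2\le W\le F$.

Let $z$ be the mean of the $B$ sample gradients at $\theta$. It is independent of $(u,\zeta)$, and $\mathbb E\|z-\nabla F(\theta)\|^2\le\sigma^2/B$. Apply Lemma 3 conditionally on the samples, and then apply Lemma 2(d). This proves (7) for $\theta'$, without the term $e_\mu$.

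By Assumption 3, $|a-\langle z,u\rangle|\le\|u\|\omega(\mu)$. Clipping is nonexpansive, so
$$\mathbb E\|\theta^+-\theta'\|\le\eta\,\omega(\mu)\,\mathbb E\|u\|^2=\eta d\,\omega(\mu).$$
The function $F$ is $2\sqrt{L\Lambda}$-Lipschitz, $\nabla F$ is $5L$-Lipschitz, and $D$ is $4\eta\sqrt{L\Lambda}$-Lipschitz on $[0,2\sqrt{L\Lambda}]$. Hence $W$ is $4\sqrt{L\Lambda}$-Lipschitz, and replacing $\theta'$ by $\theta^+$ costs at most $e_\mu$. □

### A.5 Proofs of Corollaries 1 and 2

**The schedule for Corollary 1.** Define
$$b_0=\Lambda,\qquad q_t=\frac{D(\sqrt{2\nu b_t})}{10b_t},\qquad b_{t+1}=(1-q_t)b_t.$$
Let $T$ be the first index with $b_T\le\epsilon$. It is finite, because each earlier decrement is at least $D(\sqrt{2\nu\epsilon})/10$. Since $q_t\le\eta\nu/5\le1/2$, we have $b_T>\epsilon/2$. Use the batch sizes
$$B_t=1+\Big\lfloor\frac{\sigma^2}{2\nu b_t\beta_t^2}\Big\rfloor,\qquad\beta_t=2^{-14}\delta\,(\epsilon/b_t)^{1/8},$$
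and any radius $\mu$ with $e_\mu\le\delta\epsilon/(16T)$. For every nonnegative decreasing function $\phi$,
$$\sum_{t<T}q_tb_t\,\phi(b_t)=\sum_{t<T}(b_t-b_{t+1})\phi(b_t)\le\int_{\epsilon/2}^\Lambda\phi(b)\,db.\tag{12}$$

**The probability of failure.** Let $t_*$ be the first index with $f(\theta_t)>b_t$. Put $X_t=W(\theta_t)/b_t$ for $t<t_*$, and $X_t=1/2$ for $t\ge t_*$.

Suppose $t<t_*$. The function $x\mapsto D(\sqrt{2\nu x})$ is concave and vanishes at zero. With the PL condition and $f(\theta_t)\le b_t$, this gives
$$\tfrac1{10}D(\|\nabla f(\theta_t)\|)\ge q_tf(\theta_t)\ge q_tW(\theta_t).$$
Lemma 2(a) gives $10D(\sigma/\sqrt{B_t})\le100\beta_tq_tb_t$. If $t_*=t+1$, then $W(\theta_{t+1})\ge F(\theta_{t+1})/2\ge b_{t+1}/2$. Thus $X_{t+1}\le W(\theta_{t+1})/b_{t+1}$ whether or not the next step fails. With $\mathcal F_t$ denoting the history, Theorem 2 yields
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+200\beta_tq_t+2e_\mu/\epsilon.$$
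The same inequality is trivial for $t\ge t_*$.

By (12), $\sum_{t<T}q_t(\epsilon/b_t)^{1/8}\le8\cdot2^{1/8}\le9$. Also $X_0\le\delta/4$. Consequently
$$\tfrac12\,\mathbb P(t_*\le T)\le\mathbb EX_T\le\frac\delta4+\frac{1800}{2^{14}}\delta+\frac\delta8\le\frac\delta2.$$
On the complementary event, $f(\theta_T)\le b_T\le\epsilon$.

**The number of queries.** We have
$$\frac1{q_tb_t}\le C\Big(\frac{rL}{\nu b_t}+\frac h{\sqrt{\nu b_t}}\Big),\qquad B_t\le1+\frac{C\sigma^2}{\delta^2\nu\,\epsilon^{1/4}b_t^{3/4}}.$$
Applying (12) again,
$$2\sum_{t<T}B_t\le C\int_{\epsilon/2}^\Lambda\Big(\frac{rL}{\nu b}+\frac h{\sqrt{\nu b}}\Big)\Big(1+\frac{\sigma^2}{\delta^2\nu\,\epsilon^{1/4}b^{3/4}}\Big)db.$$
Integrating the powers $b^{-1}$, $b^{-1/2}$, $b^{-7/4}$, and $b^{-5/4}$ gives the four terms of (8). □

**Proof of Corollary 2.** Take $B=1+\lfloor(200\sigma/\gamma)^2\rfloor$, $T=\lceil80\Delta/(\delta D(\gamma))\rceil$, and $e_\mu\le D(\gamma)/40$. Let $t_*$ be the first index at which $\|\nabla f\|\le\gamma$ or $f>\Lambda$.

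Before $t_*$, (7) and Lemma 2(a) give an expected decrease in $W$ of at least $D(\gamma)/40$ per step. Hence
$$\mathbb EW(\theta_{T\wedge t_*})+\frac{D(\gamma)}{40}\,\mathbb E(T\wedge t_*)\le\Delta.$$
It follows that $\mathbb P(t_*>T)\le\delta/2$. Since $W\ge\Lambda/2$ where $f>\Lambda$, the probability of stopping at such a point by time $T$ is at most $2\Delta/\Lambda=\delta/2$. The method uses $2BT$ queries, and $1/D(\gamma)\le C(rL/\gamma^2+h/\gamma)$. □

### A.6 Proof of Proposition 2

Put $\varphi=\arctan q$ and $p=y-\varphi(x)$. The group $\mathbb R^{2n}$ acts by
$$a\cdot(x,y)=\big(x+a,\ y+\varphi(x+a)-\varphi(x)\big).$$
Its orbits are the level sets of $p$, so $k=1$. Since $g=p\nabla p$ and $\|\nabla p\|\ge1$, the PL condition holds with $\nu=1$.

Let $J$ exchange $x_1$ and $x_2$, and write $b=\frac12x^\top Jx$ and $R=\sqrt{n+\|x\|^2}$. Then
$$\nabla q=\frac{Jx}R-\frac{bx}{R^3},\qquad\nabla^2q=\frac JR-\frac{Jxx^\top+xx^\top J+bI}{R^3}+\frac{3b\,xx^\top}{R^5}.$$
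Thus $\|\nabla q\|\le3/2$ and $\|\nabla^2q\|_{\rm op}\le5$. Because $\operatorname{tr}J=0$,
$$|\operatorname{tr}\nabla^2q|=|q|\,\Big|\frac{3\|x\|^2}{R^4}-\frac{2n+4}{R^2}\Big|\le6|q|.$$
The chain rule now bounds $\|\nabla\varphi\|$, $\|\nabla^2\varphi\|_{\rm op}$, and $|\operatorname{tr}\nabla^2\varphi|$ by universal constants.

We have $M=\nabla p\nabla p^\top+p\nabla^2p$, and $p^2<24$ on $U$. Hence $L\le C$. The first summand vanishes on $T$, so
$$|\operatorname{tr}S|\le|p|\big(|\operatorname{tr}\nabla^2\varphi|+\|\nabla^2\varphi\|_{\rm op}\big)\le C\|g\|.$$
The Hessian is also bounded within unit distance of $\{f\le\Lambda\}$, so exact values satisfy Assumption 3. Corollary 1 applies with $\Delta=1/2$ and $\delta=1/3$.

At $(0,1)$ the Hessian is $\operatorname{diag}(-J/\sqrt n,1)$, whose effective rank is $1+\sqrt n$. At a general point, each eigenspace of $J$ contains at least $n-1$ orthonormal vectors orthogonal to $x$. They are eigenvectors of $M$ with eigenvalues $-p(\pm1/R-b/R^3)/(1+q^2)$. Since $|b|\le R^2/2$,
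$$\operatorname{tr}M_+\ge\frac{(n-1)|p|}{2R(1+q^2)}.$$
This implies the stated bound. □

### A.7 Proof of Theorem 3

Each hard objective depends only on $x$, the first $n$ coordinates of $\theta$. Translations of the other coordinates give flat orbits of codimension $n$.

For $c\in\mathbb R^n$ and $\rho>0$, define
$$f_c(x)=\tfrac\nu2(\|x-c\|-\rho)_+^2.\tag{13}$$
This function is convex, has a $\nu$-Lipschitz gradient, is smooth where it is positive, and satisfies $\|\nabla f_c\|^2=2\nu f_c$. Adding the rotations of $x$ about $c$ to the translations gives cylindrical orbits. On $\{f_c>0\}$ they have codimension one and $\|H_\theta\|\le(n-1)/\rho$. Thus $f_c$ satisfies the geometric hypotheses if $n\le K$, and it satisfies them with $k=1$ if $n\le1+h\rho$.

We prove three bounds, whose maximum gives (9).

**Step 1: codimension with exact values.** Take $n=K$. Let $\chi$ be a smooth radial cutoff, with a fixed profile, that equals one on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. For a small universal $a<1/6$, put
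$$R_j=a^{j-1}\sqrt{\Delta/\nu},\qquad J=1+\Big\lfloor\frac{\log(\Delta/(8\epsilon))}{2\log(1/a)}\Big\rfloor.$$
Let $c_0=0$, and let the increments $c_j-c_{j-1}$ be independent and uniform on spheres of radius $R_j$. (In this step $c_0$ denotes the first center.) Let $\mathcal B_j$ be the closed ball of radius $R_j/2$ about $c_j$, and let $\mathcal B_0=\mathbb R^K$. Define
$$f(x)=\nu\|x-c_1\|^2+\nu\sum_{j=2}^J\chi\Big(\frac{x-c_{j-1}}{R_{j-1}}\Big)\big(\|x-c_j\|^2-\|x-c_{j-1}\|^2\big).$$

For $j\ge2$, the ball $\mathcal B_j$ lies in the open ball of radius $R_{j-1}/4$ about $c_{j-1}$. The last factor of the $j$th summand is affine. Its gradient has norm $2R_j$, and its absolute value on $\mathcal B_{j-1}$ is at most $2R_jR_{j-1}$. The summand therefore has Hessian norm at most $Ca$. These Hessians are supported in disjoint annuli, so $\nu I\preceq\nabla^2f\preceq3\nu I$ for small $a$.

On $\mathcal B_J$ the sum telescopes, and $f=\nu\|x-c_J\|^2$. Hence $f^\star=0$. Also $f(0)=\Delta$. By strong convexity and the choice of $J$, every $\epsilon$-minimizer lies in $\mathcal B_J$.

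List the queried points in order, followed by the output, and set $N_0=\max\{1,\lfloor3K/8\rfloor\}$. Let $E_j$ be the event that one of the first $N_0$ listed points in $\mathcal B_{j-1}$ belongs to $\mathcal B_j$. Condition on the seed and on $c_1,\dots,c_{j-1}$. Until the first visit to $\mathcal B_j$, the run is unchanged if all summands after the $j$th are deleted. For that truncated objective, values outside $\mathcal B_{j-1}$ do not depend on $c_j$. A value inside is determined by the single measurement $\langle x-c_{j-1},c_j-c_{j-1}\rangle$. Lemma 4 gives $\mathbb P(E_j)\le1/2$.

By Markov's inequality, at least $4J/5$ of these events occur with probability at most $5/8<2/3$. So in some successful run, more than $J/5$ of them fail. Each failure accounts for $N_0$ queries in $\mathcal B_{j-1}\setminus\mathcal B_j$, and these sets are disjoint. Therefore $Q\ge N_0J/5=\Omega(K\log(\Delta/\epsilon))$. In particular, $Q\ge1$.

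**Step 2: curvature with exact values.** Put $R=\sqrt{2\Delta/\nu}$, $\rho=R/4$, and $n=1+\lfloor h\rho\rfloor\le d$. Use (13) with $c$ uniform on the sphere of radius $R$. Then $f_c(0)\le\Delta$, and $f_c(x)$ is determined by $x$ and $\langle x,c\rangle$.

For $\epsilon\le\Delta/16$, every $\epsilon$-minimizer is within $R/2$ of $c$. Lemma 4, applied to the queries and the output, gives $2/3\le4(Q+1)/(3n)$. Since $Q\ge1$, we obtain $Q\ge n/4=\Omega(h\sqrt{\Delta/\nu})$.

**Step 3: the noise terms.** Assume $\sigma>0$. Put $\rho=\sqrt{\epsilon/\nu}$, and let $n$ be either $K$ or $1+\lfloor h\rho\rfloor$. Both are at most $d$. With $A=300$, draw $c\sim N(0,\alpha^2I_n)$, where $\alpha^2=A^2\rho^2/n$. Use the sample losses
$$\mathcal L(x;\xi,\xi_0)=f_c(x)+\langle\xi,x\rangle+\xi_0,\qquad\xi\sim N(0,\sigma^2I_n/n),\quad\xi_0\sim N(0,V).$$
Here $\xi$ and $\xi_0$ are independent, and $V=\sigma^2\,\mathbb E(\rho+\|c\|)^2/n$. Assumption 3 holds.

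*A bound on pairs of gradients.* For $\lambda_1,\lambda_2\in\mathbb R$, write $z=\lambda_1x+\lambda_2y$ and $\bar\lambda=\lambda_1+\lambda_2$. We claim that
$$\|\lambda_1\nabla f_c(x)+\lambda_2\nabla f_c(y)\|\le\nu\big(\|z\|+(\rho+\|c\|)|\bar\lambda|\big).\tag{14}$$
Let $x'=x-c$, $y'=y-c$, and $z'=z-\bar\lambda c$. By symmetry, assume $\|x'\|\ge\|y'\|$. Put $a=\min\{1,\rho/\|x'\|\}$ and $b=\min\{1,\rho/\|y'\|\}\ge a$. The vector on the left of (14) equals
$$\nu\big[(1-a)z'-\lambda_2(b-a)y'\big].$$
Since $b\|y'\|\le a\|x'\|$, we have $(b-a)\|y'\|\le a\|x'-y'\|$. Moreover, $\lambda_2(y'-x')=z'-\bar\lambda x'$ and $a\|x'\|\le\rho$. The norm of the vector is thus at most $\nu(\|z'\|+\rho|\bar\lambda|)$, which proves (14).

*Information in one call.* Given $c$ and two points $x\ne y$, the response is a Gaussian pair. Its covariance $\Sigma$ is nonsingular, does not depend on $c$, and satisfies
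$$\lambda^\top\Sigma\lambda=\sigma^2\|z\|^2/n+V\bar\lambda^2.$$
The trace of its Fisher information about $c$ is the sum of the squared left side of (14) over the two columns $\lambda$ of $\Sigma^{-1/2}$. By Cauchy–Schwarz, this trace is at most
$$2\nu^2\big(n/\sigma^2+(\rho+\|c\|)^2/V\big).$$
If $x=y$, the two responses coincide, and the same bound holds after one is discarded. The bound does not depend on the chosen points, and its mean over $c$ is $4\nu^2n/\sigma^2$.

*Information in the transcript.* Fix the seed, and let $p(Y\mid c)$ be the density of the transcript of $N$ calls. The scores of successive calls are martingale differences, so their Fisher traces add.

The logarithmic Sobolev inequality for $N(0,\alpha^2I)$ states that $\operatorname{Ent}(\phi)\le\frac{\alpha^2}2\mathbb E[\|\nabla\phi\|^2/\phi]$ for positive $C^1$ functions $\phi$ (Gross, 1975). Following Aras et al. (2019), apply it to $\phi=p(Y\mid\cdot)$ and integrate over $Y$. Averaging over the seed gives
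$$I(c;Y,\text{seed})\le\frac{\alpha^2}2\cdot\frac{4N\nu^2n}{\sigma^2}=\frac{2A^2\nu\epsilon N}{\sigma^2}.\tag{15}$$

*Information needed for success.* Since $\mathbb Ef_c(0)\le A^2\epsilon/2$, we have $\mathbb P(f_c(0)>\Delta)\le1/6$ whenever $\epsilon\le\Delta/(3A^2)$. The algorithm therefore succeeds with probability at least $1/2$ under the prior. A successful output is within $3\rho$ of $c$.

The unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Any ball of radius $3\rho$ thus has prior mass at most $(3\sqrt e/A)^n\le e^{-4n}$. The data-processing inequality, applied to the event that the output is within $3\rho$ of $c$, gives
$$I(c;Y,\text{seed})\ge\tfrac12\cdot4n-\log2\ge n.$$
Together with (15), this shows that $N\ge n\sigma^2/(2A^2\nu\epsilon)$. The two choices of $n$ give the two noise terms of (9). □
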